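# The Price of Copula Misspecification in Synthesizing Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth flow matching (SFM; Tan and Zhang, 2025) synthesizes curves from a few observations per subject, and its consistency theory assumes a Gaussian copula. We ask how much of this guarantee any method can retain when the law of the curves is only within Wasserstein distance $\eta$ of that model. Each curve is observed without noise at a fixed number $J\ge2$ of random times, the number of curves tends to infinity, and the pointwise transports from the Gaussian base have slopes that are bounded in mean square.

The best worst-case error depends on where these slopes are bounded below. If they are bounded below everywhere, the error is of order $\eta$, and the population version of SFM attains it. If they are bounded below only on a compact interval around the median, the error is of order $\sqrt\eta$. SFM can then have an error of order one, while a modified generator attains the optimal order. If they are bounded below only on a closed interval that misses the median, no method achieves any power of $\eta$: the error is at least of order $(\log(1/\eta))^{-1/2}$, with a constant independent of $J$.

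The lower bounds come from pairs of processes with $C^\infty$ paths and identical $J$-dimensional marginals. In the last regime, the derivative bounds of these paths are not uniform in $\eta$ and $J$, and we do not prove a matching upper bound.

*Keywords:* Copula process, Functional data, Lower bound, Model misspecification, Wasserstein distance

## 1 Introduction

Longitudinal studies often record only a handful of values from each subject. Such data describe the low-dimensional marginals of a random curve, whereas a synthetic data generator must reproduce its entire law. A structural assumption has to fill this gap. The classical choice is a Gaussian process (Yao et al., 2005). Tan and Zhang (2025) relax it to a Gaussian copula. Their method, smooth flow matching (SFM), learns a monotone transport at each time point, estimates the correlation of the pulled-back observations, and pushes a Gaussian process forward. Their Theorem 5 asserts Wasserstein consistency when the copula is exactly Gaussian.

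Real curves satisfy this assumption approximately at best. On irregular clinical series, including MIMIC-IV, Klötergens et al. (2026) obtain better fits with copulas richer than mixtures of Gaussian copulas. The Wasserstein error of a generator also enters the risk bounds for procedures trained on its output (Qi et al., 2026). It therefore matters whether a small error in the copula stays small in the synthetic data.

One line of research studies such questions for completely observed vectors. It includes minimum distance estimation (Donoho and Liu, 1988), estimation under Wasserstein contamination (Zhu et al., 2022; Liu and Loh, 2021; Chao and Dobriban, 2023), and oracle inequalities for misspecified parametric copulas (Alquier et al., 2023). There the sampled law is identified, which fails under sparse observation.

A second line shows that low-order marginals do not determine a law. Examples are the weak Brownian motions of Föllmer et al. (2000) and the boundedly indistinguishable distributions of Bogdanov et al. (2016). These works do not ask how far apart two indistinguishable laws can be when both are close to a Gaussian copula model. That model is identified by its bivariate marginals, so the question is one of stability.

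We show that the answer has three regimes, summarized in Table 1. They are governed by the slope of the transport $g_t$ from the standard normal law to the marginal law at time $t$. A small slope means that the marginal is concentrated.

**Table 1.** Worst-case error under misspecification $\eta$, for fixed $J\ge2$, $n\to\infty$, and slopes bounded in mean square.

| Set on which $g_t'\ge1$ | Best possible error | Attained by |
|---|---|---|
| The whole line | $\asymp\eta$ | Population or binned SFM |
| A compact interval with $0$ in its interior | $\asymp\sqrt\eta$ | Central score matching, but not SFM |
| A closed interval not containing $0$ | $\gtrsim(\log(1/\eta))^{-1/2}$ | Open |

The first row says that SFM is optimal, up to constants, for well-conditioned transports. The second says that it can be improved substantially, but not beyond a square root. The third concerns measurements for which more than half of the mass sits near a floor, such as a detection limit. In that case two laws at distance of order $\epsilon$ can be indistinguishable although each is within $e^{-c/\epsilon^2}$ of the model.

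Section 2 formulates the problem and the main theorem. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 the remaining questions. Proofs are in the appendix.

## 2 Misspecified Copula Functional Data

Let $\mathcal S=[0,1]$, let $\|\cdot\|$ be the norm of $\mathcal L^2(\mathcal S)$, and let $W_2$ be the associated Wasserstein distance. The standard normal law is $\gamma$, with distribution function $\Phi$. For a kernel $K$, $\|K\|_1$ is the trace norm of its integral operator. Products and functions of kernels are taken pointwise. A correlation function is a kernel $\rho(s,t)=\langle v_s,v_t\rangle$, where $v_t$ is a measurable family of unit vectors in a separable Hilbert space.

### 2.1 Distance to the Gaussian Copula Model

Let $X$ be a random function with law $P$ and marginal distribution functions $F_t$. Put $g_t=F_t^{-1}\circ\Phi$.

**Assumption 1.** We observe $(T_{ij},X_i(T_{ij}))$ for $i\le n$ and $j\le J$, where $J\ge2$ is fixed. The $X_i$ are independent copies of $X$. The times are independent of the curves and are i.i.d. with a positive continuous density $p_T$.

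**Assumption 2.** $X$ is mean-square continuous, and $\sup_t\mathbb EX(t)^4<\infty$. Each $g_t$ is continuously differentiable with $g_t'>0$, and $A:=\sup_t\|g_t'\|_{L^2(\gamma)}<\infty$.

The normal scores $Y(t)=g_t^{-1}(X(t))$ have standard normal marginals, but need not form a Gaussian process. Write $Q_{g,\rho}$ for the law of $t\mapsto g_t(Z(t))$, where $Z$ is a centered Gaussian process with correlation function $\rho$.

**Definition 1 (Misspecification).** $\eta(P)=\inf_\rho W_2(P,Q_{g,\rho})$.

Letting the marginals vary in this infimum would change it by a factor of at most two. Indeed, $W_2(Q_{g,\rho},Q_{\tilde g,\rho})\le W_2(P,Q_{\tilde g,\rho})$, because the monotone coupling is optimal at each time.

A *generator* is a sequence of laws $\hat P_n$ on $\mathcal L^2(\mathcal S)$ computed from the data. It need not have a Gaussian copula.

**Definition 2 (Optimal Error).** For a closed interval $B$, let $\mathcal P(B)$ consist of the laws satisfying Assumption 2 with $A\le2$ and with $g_t'\ge1$ on $B$ for all $t$. Let $\mathcal E_J(B,\eta)$ be the infimum of the numbers $e$ for which some generator satisfies
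$$W_2(\hat P_n,P)\le e+o_p(1)\quad\text{for every }P\in\mathcal P(B)\text{ with }\eta(P)\le\eta .$$

With completely observed curves this quantity would be zero, since the empirical law converges in $W_2$. It thus measures a cost of sparsity.

**Example 1 (Three Kinds of Marginals).**

- If $g_t$ is the flow of a vector field that is $L$-Lipschitz in space, as in Tan and Zhang (2025), then $e^{-L}\le g_t'\le e^L$ everywhere.
- For the Gamma$(1/2,1)$ marginal in their simulations, $g'$ is positive, grows linearly at $+\infty$, and vanishes at $-\infty$. It is bounded below on compact intervals, but not on the line.
- If a fraction $p$ of the mass is concentrated near a floor, then $g'$ is close to zero on most of $(-\infty,\Phi^{-1}(p))$. This region contains the latent median $0$ when $p>1/2$.

### 2.2 Three Regimes

**Theorem 1 (Price of Misspecification).** Under Assumption 1, there are $c,C,\eta_0>0$, depending only on $B$ and $J$, such that the following hold for $0<\eta\le\eta_0$.

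(a) If $B=\mathbb R$, then $c\eta\le\mathcal E_J(B,\eta)\le3\eta$.

(b) If $B$ is compact and has $0$ in its interior, then $c\sqrt\eta\le\mathcal E_J(B,\eta)\le C\sqrt\eta$.

(c) If $0\notin B$, then $\mathcal E_J(B,\eta)\ge c\,(\log(1/\eta))^{-1/2}$. Here $c$ and $\eta_0$ do not depend on $J$.

The position of $B$ matters more than its size. An arbitrarily short interval around the median gives a square-root bound. A half-line that carries 49% of the mass gives no polynomial bound.

## 3 Generation under Misspecification

Our generators use simple preliminary estimates. Divide $\mathcal S$ into $M_n=\lfloor n^{1/4}\rfloor$ equal bins. Let $\hat F_t$ be the empirical distribution function of those $X_i(T_{i1})$ for which $T_{i1}$ lies in the bin of $t$. Set
$$\hat g_t=\hat F_t^{-1}\circ\Phi,\qquad \hat Y_{ij}=\Phi^{-1}\{\hat F_{T_{ij}}(X_i(T_{ij}))\}.$$

A *score* is a Lipschitz function $\psi$ whose derivative has compact support. It extends continuously to $\pm\infty$. Let $\hat C_\psi$ be the step kernel obtained by averaging $\psi(\hat Y_{i1})\psi(\hat Y_{i2})$ over the subjects with $(T_{i1},T_{i2})$ in each product of two bins. Empty cells may be filled arbitrarily. This kernel estimates $C_\psi(s,t)=\mathbb E\psi(Y(s))\psi(Y(t))$. Finally, let $\mathcal R_n$ be the set of correlation functions that are constant on products of bins.

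### 3.1 An Oracle Inequality for Smooth Flow Matching

When SFM is run with population quantities, it returns
$$Q^{\rm SFM}=Q_{g,\rho_P},\qquad \rho_P(s,t)=\mathbb EY(s)Y(t).$$
We study this law and a binned estimator of it. We do not analyze the spline implementation.

**Theorem 2 (Oracle Inequality for SFM).** Suppose Assumptions 1 and 2 hold, and $\|g_t'\|_{L^2(\gamma)}\le\kappa\inf_zg_t'(z)$ for all $t$. Then
$$W_2(Q^{\rm SFM},P)\le(1+\kappa)\,\eta(P).$$
Moreover, let $\psi_n$ clip its argument at $\pm\sqrt{\log\log n}$, and let $\hat R$ minimize $\|R-\hat C_{\psi_n}\|_1$ over $\mathcal R_n$. Then $W_2(Q_{\hat g,\hat R},Q^{\rm SFM})=o_p(1)$.

Theorem 4 below shows that, for fixed $J$, no method improves on the linear dependence on $\kappa$. When the slope degenerates in a tail, however, SFM is far from optimal. Ranks can be scrambled in that tail at little cost, and SFM transfers the lost correlation to the center of the distribution.

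**Proposition 1 (Failure of SFM).**

(a) For each compact $B$ there is $c>0$ such that, for every $\eta>0$, some $P\in\mathcal P(B)$ has $\eta(P)\le\eta$ and $W_2(Q^{\rm SFM},P)\ge c$.

(b) There is $c>0$ such that, for all small $\eta$, some $P$ satisfying Assumption 2 has Gamma$(1/2,1)$ marginals, $\eta(P)\le\eta$, and $W_2(Q^{\rm SFM},P)\ge c\,\eta^{1/5}(\log(1/\eta))^{-1/2}$.

### 3.2 Central Score Matching

The remedy is to use scores that vary only where the slope is bounded below. Let $\hat\psi_k$ denote the coefficients of $\psi$ in the orthonormal Hermite basis, and put $h_\psi(z)=\sum_k\hat\psi_k^2z^k$. Under $Q_{g,\rho}$ we have $C_\psi=h_\psi(\rho)$. Given scores $\psi_1,\dots,\psi_d$, define
$$\hat R\in\mathop{\rm argmin}_{R\in\mathcal R_n}\ \sum_{j=1}^d\|h_{\psi_j}(R)-\hat C_{\psi_j}\|_1,\qquad \hat P_n=Q_{\hat g,\hat R}.\tag{1}$$

**Theorem 3 (Square-Root Upper Bound).** Let $B$ be an interval with $0$ in its interior. There are finitely many scores and a constant $C_B$, depending only on $B$, with the following property. If Assumptions 1 and 2 hold and $g_t'\ge a>0$ on $B$ for all $t$, then the generator (1) satisfies
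$$W_2(\hat P_n,P)\le\eta(P)+C_BA\sqrt{\eta(P)/a}+o_p(1).$$

The generator does not need to know $\eta(P)$, $a$ or $A$. For Gamma$(1/2,1)$ marginals it has error $O(\sqrt\eta)$, in contrast to Proposition 1(b). The proof inverts the maps $\rho\mapsto h_\psi(\rho)$ in trace norm by means of Wiener's lemma. The median is needed at just one point of that argument, the correlation $-1$.

**Remark 1 (A Computable Case).** If $B\supset[-1,1]$, the single score that clips at $\pm1$ suffices. Put $\varpi=\gamma([-1,1])$. Then $h_\psi(z)=\varpi^2z+h_*(z)$, where $h_*$ has nonnegative coefficients and $h_*'(1)=\varpi-\varpi^2$.

Given $R\in\mathcal R_n$, let $R^+$ be a trace-norm projection of $\varpi^{-2}\{\hat C_\psi-h_*(R)\}$ onto $\mathcal R_n$. This is a semidefinite program. By Lemma 2(b) in the appendix, every $R^*\in\mathcal R_n$ satisfies
$$\|R^+-R^*\|_1\le\frac2{\varpi^2}\|\hat C_\psi-h_\psi(R^*)\|_1+\frac{2(1-\varpi)}\varpi\|R-R^*\|_1 .$$
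The last coefficient is below $0.93$, so $\lceil\log n\rceil$ iterations give the guarantee of Theorem 3.

Clipped normal scores appear in Liu et al. (2009). Wegkamp and Zhao (2016) use entrywise power series to control the sine transform of Kendall's tau in operator norm.

## 4 Lower Bounds for All Generators

Call two laws a *$J$-indistinguishable pair with transport $g$* if both have $C^\infty$ paths, both satisfy Assumption 2 with $g_t=g$ for all $t$, and their joint laws at any $J$ times coincide. The data then have the same distribution under both. Hence, for every $n$, every generator has expected error at least $W_2(P,P')/2$ under one of them, even if it knows $g$.

### 4.1 The Square-Root Barrier

**Theorem 4 (Square-Root Lower Bound).** For $J\ge2$ and $q\ge1$, there are $c,\eta_0>0$ with the following property. For all $\kappa\ge1$ and $0<\eta\le\eta_0$, there is a $J$-indistinguishable pair $P,P'$ whose transport satisfies $1/\kappa\le g'\le1$ on $\mathbb R$ and $g'=1$ on $[-q,q]$, such that
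$$\eta(P),\ \eta(P')\le\eta,\qquad W_2(P,P')\ge c\min\{\kappa\eta,\sqrt\eta\}.$$
Every moment of every time derivative of the two processes is bounded uniformly in $\kappa$ and $\eta$.

The construction compares a Gaussian base that obeys an exact linear relation with one that violates it slightly. A violation is cheap to remove whenever one coordinate lies in a flat part of $g$. The usual parity device for bounded independence then hides the violation from any $J$ observations.

### 4.2 The Logarithmic Barrier

**Theorem 5 (Logarithmic Lower Bound).** For $b>0$, there are $c,\eta_0>0$ with the following property. For all $J\ge2$ and $0<\eta\le\eta_0$, there is a $J$-indistinguishable pair $P,P'$ whose transport satisfies $0<g'\le2$ on $\mathbb R$ and $g'\ge1$ on $[b,\infty)$, such that
$$\eta(P),\ \eta(P')\le\eta,\qquad W_2(P,P')\ge\frac c{\sqrt{\log(1/\eta)}} .$$

Here the base consists of two copies of a Gaussian field, taken with opposite signs. A second field of size $\epsilon$ is added, with equal signs under one law and opposite signs under the other. Only values above the median are resolved, so the two copies of a site are almost never resolved together. A complete curve still reveals the relative sign.

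The main work is to erase this sign from all $J$-dimensional marginals at a cost of $e^{-c/\epsilon^2}$. To do so, we choose the covariance of the first field to be a polynomial that is nearly real on the whole complex unit disc.

**Remark 2 (Relation to Censored Gaussian Models).** Conditions of a similar kind occur when well-specified models are learned from whole vectors. Wu et al. (2019) assume nonnegative biases for rectified Gaussians. Bhattacharyya et al. (2025) assume that each pair of coordinates is uncensored with sufficient probability. In Theorem 5, $b$ may be an arbitrarily small constant, the loss is measured on the observable law, and the obstruction persists with infinitely many subjects.

## 5 Discussions

The consistency guarantee for SFM extends to misspecified copulas, but only to a limited degree. A constant-factor oracle inequality holds for well-conditioned transports. A square-root inequality holds, for a modified generator, when the marginal density is bounded near the median. When the slope is controlled only on an interval away from the median, no polynomial inequality holds for any method or any fixed number of observations per curve.

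Several questions remain. We have no upper bound in Theorem 1(c), and we do not treat intervals with $0$ as an endpoint. We have not determined how the constant in Theorem 4 depends on $J$. Finally, the curves in Theorem 5 oscillate more quickly as $\eta$ decreases or $J$ increases. Unlike Theorem 4, that result gives no lower bound over a fixed Sobolev ball.

## Appendix A Theoretical Proofs

We use three classical facts, together with Lemmas 1–3 in Part A.7.

**(T)** If $\mu$ is a Gaussian law with covariance at most $\sigma^2I$, then $W_2^2(\nu,\mu)\le2\sigma^2\,{\rm KL}(\nu\|\mu)$ (Talagrand, 1996). The squared distance between the two means obeys the same bound.

**(W)** Power series in finitely many variables with absolutely summable complex coefficients form a Banach algebra $\mathcal A$. Its maximal ideal space is the closed unit polydisc. By Gelfand theory (Rudin, 1991, Chapter 11), the spectral radius of an element is its maximum modulus on the polydisc, and elements with no common zero there generate the unit ideal.

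**(B)** Let $u$ be entire of exponential type, with $|u|\le1$ on $\mathbb R$ and $\limsup_{|y|\to\infty}|y|^{-1}\log|u(iy)|\le\sigma$. Then $|u'|\le\sigma$ on $\mathbb R$. This combines the Phragmén–Lindelöf principle with Bernstein's inequality (Boas, 1954, Chapters 6 and 11).

### A.1 Proof of Theorem 1

The upper bounds follow from Theorem 2 with $\kappa=2$ and from Theorem 3.

If a generator has error at most $e+o_p(1)$ under both members of an indistinguishable pair, then $W_2(P,P')\le2e$. For (a), apply Theorem 4 with $\kappa=1$. For (b), apply it with $\kappa=\eta^{-1/2}$ and $B\subset[-q,q]$. For (c), replacing $X$ by $-X$ if necessary, we have $B\subset[b,\infty)$ for some $b>0$, and Theorem 5 applies. ∎

### A.2 Proof of Theorem 2

We adapt the covariance argument of Gelbrich (1990). Fix $\rho$, and couple $X\sim P$ optimally with $g(Z)\sim Q_{g,\rho}$. Let $(\tilde Y,\tilde Z)$ be a centered, jointly Gaussian pair of processes with the same joint covariance as $(Y,Z)$. Then $g(\tilde Y)\sim Q^{\rm SFM}$ and $g(\tilde Z)\sim Q_{g,\rho}$. By Lemma 1, for almost every $t$,
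$$\mathbb E|g_t(\tilde Y(t))-g_t(\tilde Z(t))|^2\le\kappa^2(\inf g_t')^2\,\mathbb E|Y(t)-Z(t)|^2\le\kappa^2\,\mathbb E|X(t)-g_t(Z(t))|^2 .$$
Thus $W_2(Q^{\rm SFM},Q_{g,\rho})\le\kappa W_2(P,Q_{g,\rho})$. The triangle inequality and an infimum over $\rho$ give the first claim.

Lemmas 2(c) and 3 give $\|\hat R-\rho_P\|_1\le2\|\hat C_{\psi_n}-\rho_P\|_1+o(1)=o_p(1)$. The second claim follows from Lemmas 1 and 3(a). ∎

### A.3 Proof of Proposition 1

Let $g_t=g$ satisfy $g'\ge a$ on $[-1,1]$. Take $b\ge1$, and put $p=\Phi(-b)$ and $H(z)=\Phi^{-1}(p\Phi(z))$.

With probability $1-p$, let $Y$ be constant in time, with value drawn from $\gamma$ conditioned on $(-b,\infty)$. With probability $p$, let $Y(t)=H(\xi_1\cos t+\xi_2\sin t)$, where $\xi_1,\xi_2$ are independent standard normals. Each $Y(t)$ is standard normal. Let $P$ be the law of $g(Y)$. Comparison with the constant Gaussian process $Y(0)$ gives
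$$\eta(P)^2\le4p\,{\rm Var}\{g(H(\xi_1))\}.$$

Let $\psi$ clip at $\pm1$, and let $\Lambda(x)$ be the distance from $\psi\circ g^{-1}\circ x$ to the constant functions. This functional is $(1/a)$-Lipschitz and vanishes $P$-almost surely. The Gaussian base of $Q^{\rm SFM}$ has the same mean squared increments as $Y$. Lemma 1 therefore gives
$$a^2W_2^2(Q^{\rm SFM},P)\ge\int\Lambda^2\,dQ^{\rm SFM}\ge\frac{\varpi^2}2\iint\mathbb E|Y(s)-Y(t)|^2\,ds\,dt\ge c\,p\,{\rm Var}\{H(\xi_1)\}.$$
The last step uses $1-r^k\ge1-r$ for $k\ge1$ and $r=\cos(s-t)\in[0,1]$.

For (a), take the transport $g$ of Part A.5 with $B\subset[-q,q]$, and take $b=q+1$. Then $\eta(P)\le2/\kappa$, while the lower bound does not depend on $\kappa$.

For (b), the Gamma$(1/2,1)$ quantile at level $p$ is $O(p^2)$, so $\eta(P)\le Cp^{5/2}$. Also ${\rm Var}\{H(\xi_1)\}\asymp b^{-2}\asymp1/\log(1/p)$. Take $p=(\eta/C)^{2/5}$. ∎

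### A.4 Proof of Theorem 3

**Inverting the score covariances.** Let $O$ be the interior of $B$, and consider smooth real functions $\psi$ with $\psi'\in C_c^\infty(O)$. The divided difference
$$k_\psi(z,w)=\frac{h_\psi(z)-h_\psi(w)}{z-w}$$
belongs to $\mathcal A$, with norm $\sum_kk\hat\psi_k^2=\int\psi'^2d\gamma$. We claim that these functions have no common zero in the closed bidisc.

For $|z|\le1$, let $T_z$ multiply the $k$th Hermite polynomial by $z^k$. Then
$$h_\psi(z)=\int\psi\,T_z\psi\,d\gamma,\qquad h_\psi'(z)=\int\psi'\,T_z\psi'\,d\gamma .$$
For $z\ne\pm1$, Mehler's formula gives the kernel of $T_z$ with respect to $\gamma$ as
$$(1-z^2)^{-1/2}\exp\Big\{\frac{2zxy-z^2(x^2+y^2)}{2(1-z^2)}\Big\}.$$
On the unit circle, this follows by continuity against compactly supported test functions.

This kernel never vanishes. Its restriction to $O\times O$ determines $z/(1-z^2)$ and $z^2/(1-z^2)$, and hence $z$. The kernels of $T_1$ and $T_{-1}$ are measures on the lines $y=x$ and $y=-x$. Both are nonzero on $O\times O$, the second because $0\in O$. Thus the restrictions of all these kernels to $O\times O$ are nonzero and pairwise distinct.

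By polarization, a common zero $(z,z)$ would make the restricted kernel of $T_z$ vanish. A common zero $(z,w)$ with $z\ne w$ would make two restricted kernels equal, as we see by taking $\psi\in C_c^\infty(O)$. This proves the claim.

By compactness, finitely many of the functions $k_{\psi_1},\dots,k_{\psi_d}$ already have no common zero. Rescale so that $|\psi_j|,|\psi_j'|\le1$. By (W), $\sum_jq_jk_{\psi_j}=1$ for some $q_j\in\mathcal A$. Any two correlation functions therefore satisfy
$$\rho-\rho'=\sum_jq_j(\rho,\rho')\{h_{\psi_j}(\rho)-h_{\psi_j}(\rho')\}.$$
Lemma 2(b) now gives
$$\|\rho-\rho'\|_1\le C\sum_j\|h_{\psi_j}(\rho)-h_{\psi_j}(\rho')\|_1,\qquad C=\max_j\|q_j\|_{\mathcal A}.\tag{2}$$

**The error of the generator.** Fix $\rho$ and put $\eta'=W_2(P,Q_{g,\rho})$. Since $|\psi_j'|\le g_t'/a$, the map $\psi_j\circ g_t^{-1}$ is $(1/a)$-Lipschitz. Lemma 2(a) gives $\|C_{\psi_j}-h_{\psi_j}(\rho)\|_1\le2\eta'/a$.

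By Lemma 2(b) and (c), there are $R_n\in\mathcal R_n$ with $h_{\psi_j}(R_n)\to h_{\psi_j}(\rho)$ in trace norm. The minimizing property of $\hat R$ and Lemma 3(b) then yield
$$\sum_j\|h_{\psi_j}(\hat R)-h_{\psi_j}(\rho)\|_1\le4d\eta'/a+o_p(1).$$
Combining this with (2) and Lemmas 1 and 3(a),
$$W_2(\hat P_n,P)\le\eta'+A\sqrt{4dC\eta'/a}+o_p(1).$$
Let $\eta'$ decrease to $\eta(P)$. ∎

### A.5 Proof of Theorem 4

**Embedding blocks in time.** Take disjoint closed intervals $I_1,\dots,I_N\subset\mathcal S$ of equal length. Choose smooth functions $\alpha_0,\dots,\alpha_N$ such that $\sum_{i=0}^N\alpha_i^2=1$, $\alpha_i=1$ on $I_i$, and $\alpha_1,\dots,\alpha_N$ have disjoint supports. Given processes $Y_i$ with standard normal marginals and an independent $\xi\sim\gamma$, put
$$Y(t)=\alpha_0(t)\xi+\sum_{i=1}^N\alpha_i(t)Y_i(t).\tag{3}$$
Then $Y(t)\sim\gamma$, and any $J$ values of $Y$ involve at most $J$ of the processes $Y_i$.

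**The construction.** Constants in this proof depend only on $J$ and $q$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals one on $[-q,q]$ and vanishes outside $[-q-1,q+1]$. Define $g$ by $g(0)=0$ and $g'=\kappa^{-1}+(1-\kappa^{-1})\beta$.

Choose an integer $n_0$ so large that $u_0:=\Phi^{-1}(2^{-1/n_0})\ge2q+4$. Split $N=n_0(J+1)$ blocks into $J+1$ groups of size $n_0$. In (3), take intervals of total length $1/2$ and
$$Y_i(t)=U_i\cos\vartheta_i(t)+V_i\sin\vartheta_i(t),$$
where $\vartheta_i$ is a nonzero smooth function supported in $I_i$, with values in $[0,\pi/4]$.

Let $\Sigma_\theta$ be the $N\times N$ matrix with unit diagonal and off-diagonal entries $-(1-\theta)/(N-1)$. Thus $\Sigma_\theta\mathbf 1=\theta\mathbf 1$. Let $\mu_\theta=\mathcal N(0,I)\otimes\mathcal N(0,\Sigma_\theta)$, viewed as a law for $(U,V)$. Under $\mu_\theta$, the process $g(Y)$ has a Gaussian copula.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[1,\infty)$. Put
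$$\phi(u,v)=\mathbb I(u\ge u_0)\chi(v)+\mathbb I(u\le-u_0)\{1-\chi(v)\},\qquad\phi_i=\phi(u_i,v_i),$$
$$\Xi=\prod_{\text{groups }G}\Big\{2\prod_{i\in G}(1-\phi_i)-1\Big\}\in[-1,1].$$
For small $\tau>0$, $\theta\in\{0,\tau\}$ and $\bar\theta=\tau-\theta$, define
$$\nu_\theta=\frac{1+\Xi}2\,\mu_\theta+\frac{1-\Xi}2\,\mu_{\bar\theta}.$$
Let $P$ and $P'$ be the laws of $g(Y)$ under $\nu_0$ and $\nu_\tau$.

**Indistinguishability.** For every $v$, we have $\int(1-\phi(u,v))\,\gamma(du)=2^{-1/n_0}$. Hence each factor of $\Xi$ integrates to zero over the $u$-coordinates of its group. Any $J$ blocks miss some group, so their marginal under either $\nu_\theta$ equals their marginal under $(\mu_0+\mu_\tau)/2$.

In particular, each $\nu_\theta$ is a probability measure under which every block $(U_i,V_i)$ is $\mathcal N(0,I_2)$. So $P,P'$ form a $J$-indistinguishable pair with transport $g$. The derivatives of $g$ are bounded uniformly in $\kappa$, which gives the claim about moments.

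**A Gaussian coupling.** Fix a block $i$. Draw $V^\tau\sim\mathcal N(0,\Sigma_\tau)$ and put $S=\sum_jV_j^\tau$. Then ${\rm Var}(S)=N\tau$ and ${\rm Cov}(S,V^\tau)=\tau\mathbf 1$.

The vector $V^\tau-Se_i$ lies in $\mathbf 1^\perp$ and has covariance $\Sigma_0+O(\tau)$. Since $\Sigma_0$ is nonsingular on $\mathbf 1^\perp$, a linear map $I+O(\tau)$ of that space sends this vector to some $V^0\sim\mathcal N(0,\Sigma_0)$. In $L^4$ we then have
$$V^\tau-V^0=Se_i+O(\tau).\tag{4}$$
Let $V^\parallel$ be the orthogonal projection of $V^\theta$ onto $\mathbf 1^\perp$. Its covariance is bounded below on that space, and ${\rm Cov}(S,V^\parallel)=O(\tau)$. Therefore, again in $L^4$,
$$\mathbb E[V^\tau-V^0\mid V^\parallel]=O(\tau),\qquad|V^0-V^\parallel|+|V^\tau-V^\parallel|=O(\sqrt\tau).\tag{5}$$

**Distance to the model.** For $E\subset\{1,\dots,N\}$, put $\phi_E=\prod_{i\in E}\phi_i\prod_{i\notin E}(1-\phi_i)$. Call $E$ odd if it meets an odd number of groups. Then $(1-\Xi)/2=\sum_{E\text{ odd}}\phi_E$.

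For each odd $E$, pick $i\in E$. Move the measure $\phi_E\mu_{\bar\theta}$ along the coupling $V^{\bar\theta}\to V^\theta$ for this $i$, keeping $U$ and $\xi$ fixed.

Suppose $\phi_i>0$ and the $i$th coordinate moves by at most one. On $I_i$, the curve $Y$ then stays on one side of zero, with absolute value at least $(u_0-2)/\sqrt2\ge q+1$. In that region $g'=1/\kappa$. If instead the $i$th coordinate moves by more than one, its squared displacement is at most its fourth power. By (4), the total squared cost of the move, measured on the curves $g(Y)$, is $O(\tau/\kappa^2+\tau^2)$.

The resulting law $\tilde\nu$ has density $1+D$ with respect to $\mu_\theta$, where
$$D=\sum_{E\text{ odd}}\mathbb E\big[\phi_E(U,V^{\bar\theta})-\phi_E(U,V^\theta)\mid U,V^\theta\big].$$
Each term uses the coupling chosen for $E$. The first two $v$-derivatives of $\phi_E$ are bounded. Hence (4) gives $\|D\|_{L^2}=O(\sqrt\tau)$. A Taylor expansion at $V^\parallel$, together with (5), gives $\|\mathbb E[D\mid U,V^\parallel]\|_{L^2}=O(\tau)$.

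Since ${\rm KL}\le\chi^2$, we obtain ${\rm KL}(\tilde\nu\|\mu_\theta)=O(\tau)$, while the divergence between the marginals of $(U,V^\parallel)$ is $O(\tau^2)$. By (T), these marginals can be coupled at squared cost $O(\tau^2)$.

If $\theta=0$, no coordinate remains. If $\theta=\tau$, the remaining coordinate, along $\mathbf 1/\sqrt N$, is an independent $\mathcal N(0,\tau)$ variable under $\mu_\tau$. Apply (T) to its conditional laws under $\tilde\nu$. By the chain rule for KL, the added squared cost is at most $2\tau\,{\rm KL}(\tilde\nu\|\mu_\tau)=O(\tau^2)$.

The map $(U,V)\mapsto g(Y)$ is Lipschitz uniformly in $\kappa$. Consequently
$$\eta(P),\ \eta(P')\le C(\sqrt\tau/\kappa+\tau).\tag{6}$$

**Separation.** For $x=(u,v)$, let $\Theta(x)$ be the curve $g(Y)$, restricted to $\bigcup I_i$ and clipped at $\pm1$. On $[-1/2,1/2]^{2N}$ the map $\Theta$ is linear and injective. By monotonicity of $g$ and of clipping, $\|\Theta(x')-\Theta(x)\|$ is nondecreasing as $x'$ moves away from $x$ along a ray. Hence
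$$\|\Theta(x')-\Theta(x)\|\ge c\min\{1,|x'-x|\}\quad\text{for }x\in[-1/4,1/4]^{2N}\text{ and all }x'.$$

On the smaller cube, $\Xi=1$, so $\nu_\tau=\mu_\tau$ there. With $\nu_\tau$-probability bounded below, $x$ lies in this cube and $|\sum v_i|\ge\sqrt\tau$. Under $\nu_0$, almost every $x'$ satisfies $\sum v_i'=0$ or $\max|u_i'|\ge u_0$. It follows that $W_2(P,P')\ge c\sqrt\tau$.

Take $\sqrt\tau=c_1\min\{\kappa\eta,\sqrt\eta\}$, with $c_1$ small enough that (6) is at most $\eta$. ∎

### A.6 Proof of Theorem 5

Put $\delta=\eta/9$ and $\epsilon^2=b^2/\{512\log(2/\delta)\}$. Assume that $\eta$ is small enough that $\delta,\epsilon<1/2$. Fix a smooth function $g_0$ with $0\le g_0'\le1$, such that $g_0=0$ on $(-\infty,b/2]$ and $g_0'=1$ on $[b,\infty)$. The transport will be $g(z)=g_0(z)+\delta z$.

Three integers $L,K,m$ will be chosen, in this order. Define
$$r(s)=\Big(\sum_{k=1}^L\frac1k\Big)^{-1}\sum_{k=1}^L\frac{s^k}k,\qquad f(s)=\frac1K\sum_{k=1}^Ks^k .$$
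The sums $\sum_{k\le L}\sin(k\theta)/k$ are bounded by $2$ in absolute value. By the maximum principle, and by a direct calculation for $f$,
$$|\operatorname{Im}r(z)|\le2/\log L\quad(|z|\le1),\qquad\|(1-s)f(s)\|_{\mathcal A}=2/K.\tag{7}$$

Let $G=\{-1,1\}^m$ and $s(x,y)=m^{-1}\sum_ix_iy_i$. Let $\omega$ be a centered Gaussian field on $G$ with covariance $r(s(x,y))$. Independently, for $\vartheta\in[-1,1]$, let $\zeta_+,\zeta_-$ be centered, jointly Gaussian fields, each with covariance $f(s)$ and with cross-covariance $\vartheta f(s)$. On the set of sites $\Omega=\{\pm\}\times G$, put
$$Z^\vartheta(\sigma,x)=\sigma\sqrt{1-\epsilon^2}\,\omega(x)+\epsilon\,\zeta_\sigma(x).$$
Each coordinate is standard normal. Norms and inner products on $G$ and $\Omega$ use the uniform probability measure.

**Step 1: The two models are far apart.** We show that, for fixed $L,K$ and all large $m$,
$$W_2\{g_0(Z^1),g_0(Z^{-1})\}\ge\epsilon\,\Phi(-b)/2.\tag{8}$$

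Take any coupling and extend it to the underlying Gaussian variables. Let $\zeta=\zeta_+=\zeta_-$ be the field appearing in $Z^1$. Gaussian integration by parts gives
$$\mathbb E\langle g_0(Z^1),\zeta\rangle=\epsilon\int g_0'\,d\gamma\ge\epsilon\,\Phi(-b).$$
In the other model, $Z^{-1}(\pm,\cdot)=\pm Z$, where $Z$ has covariance $R=(1-\epsilon^2)r+\epsilon^2f$. Hence $\langle g_0(Z^{-1}),\zeta\rangle=\langle e(Z),\zeta\rangle$, where $e$ is the even part of $g_0$. Since $\mathbb E\|\zeta\|^2=1$, it suffices to prove that $\mathbb E\langle e(Z),\zeta\rangle\to0$ as $m\to\infty$, uniformly over couplings.

Let $\Pi_l$ project onto the Walsh functions of degree $l$. A product of $k$ independently and uniformly chosen coordinates has degree $k$ with probability tending to one. So if a field $F$ has second-moment function $\sum_ka_ks^k$, with nonnegative summable coefficients not depending on $m$, then
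$$\mathbb E\|\Pi_lF\|^2\to a_l.\tag{9}$$
In particular $\mathbb E\|\Pi_0\zeta\|^2\to0$. Also $\zeta$ has degree at most $K$. It remains to treat a fixed degree $1\le l\le K$.

Write $R(s)=\sum_{k\ge1}R_ks^k$, and represent $Z$ as
$$Z(x)=\sum_k\sqrt{R_k}\,m^{-k/2}\sum_{i_1,\dots,i_k}\beta_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}$$
with independent standard normal coefficients. Fix $\lambda\in(0,1)$. Let $\mathbf y$ list the variables $\sqrt{1-\lambda}\,\beta+\sqrt\lambda\,\beta'$ for all coefficients of order $k<l$, where the $\beta'$ are fresh standard normals. Put $F=\mathbb E[e(Z)\mid\mathbf y]$.

The residual $e(Z)-F$ has second-moment function
$$h_e(R)-h_e\{(1-\lambda)R_{<l}\},\qquad R_{<l}=\sum_{k<l}R_ks^k .$$
Its coefficients are nonnegative. Because $e$ is even, $h_e$ has no linear term. Because $R(0)=0$, the coefficient of $s^l$ in $h_e(R)$ then involves only the powers $R_{<l}^k$ with $2\le k\le l$. The coefficient of $s^l$ for the residual is thus at most $l\lambda h_e(1)\le l\lambda$. By (9),
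$$|\mathbb E\langle e(Z)-F,\Pi_l\zeta\rangle|\le\sqrt{l\lambda}+o(1).$$

The Walsh coefficients of $\Pi_l\zeta$ are independent centered normals with variance at most $\binom ml^{-1}$. By data processing, the mutual information satisfies
$$I(\zeta;\mathbf y)\le I(\beta;\mathbf y)\le\tfrac12\,l\,m^{l-1}\log(1/\lambda).$$
Apply (T) to the conditional law of $\Pi_l\zeta$ given $\mathbf y$. Since $\mathbb E\|F\|^2\le1$,
$$|\mathbb E\langle F,\Pi_l\zeta\rangle|^2\le\mathbb E\big\|\mathbb E[\Pi_l\zeta\mid\mathbf y]\big\|^2\le2\binom ml^{-1}I(\zeta;\mathbf y)=O(1/m).$$
Neither bound depends on the coupling. Letting $m\to\infty$ and then $\lambda\to0$ proves (8).

**Step 2: Truncation and rounding.** Let $\chi$ be smooth, with $0\le\chi'\le1$, $|\chi|\le b/4$, and $\chi(w)=w$ for $|w|\le b/8$. Obtain $\tilde Z^\vartheta$ from $Z^\vartheta$ by replacing $\epsilon\zeta_\sigma$ with $\chi(\epsilon\zeta_\sigma)$. For $\xi\sim\gamma$ we have $\mathbb E\xi^2\mathbb I(|\xi|>u)\le\sqrt3e^{-u^2/4}$. The root mean squared change at each site is therefore at most $2e^{-b^2/(512\epsilon^2)}=\delta$.

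Choose nonnegative functions $\phi_1,\dots,\phi_M\in C_c^\infty((b/4,\infty))$ with sum at most one, and values $y_0=0,y_1,\dots,y_M\ge0$. Given $\tilde Z^\vartheta$, assign symbols to the sites independently. A site with value $z$ receives the symbol $i\ge1$ with probability $\phi_i(z)$, and receives $0$ otherwise.

Take the $\phi_i$ to be a fine partition of unity on a long interval starting at $b/2$, and take $y_i$ to be a value of $g_0$ on the support of $\phi_i$. The value of the symbol is then within $\delta$ of $g_0(\tilde Z^\vartheta)$ in root mean square. The one-site law of $\tilde Z^\vartheta$ does not depend on $L,K,m,\vartheta$, so neither do these choices. Let $\nu^\vartheta$ be the law of the array of symbols.

**Step 3: The low-order marginals are close in a tensor norm.** For a function $T$ on a product of $j$ finite sets, let $\|T\|_\otimes$ be the infimum of $\sum_k|c_k|$ over all representations
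$$T=\sum_kc_k\,u_{k1}\otimes\dots\otimes u_{kj}$$
with complex coefficients and with factors bounded by one. This is the tensor algebra norm of Varopoulos (1967). It is submultiplicative. The expectation of a random product of such factors has norm at most one.

Fix $j\le J$, signs $\sigma_1,\dots,\sigma_j$, and symbols $i_1,\dots,i_j\ge1$. For points $x_1,\dots,x_j\in G$, put
$$T^\vartheta(x_1,\dots,x_j)=\mathbb E\prod_{k=1}^j\phi_{i_k}\{\tilde Z^\vartheta(\sigma_k,x_k)\}.$$
We claim that
$$\limsup_{K\to\infty}\ \sup_m\|T^1-T^{-1}\|_\otimes\le C/\log L,\tag{10}$$
where $C$ depends only on $J$ and the functions $\phi_i$. The difference vanishes for $j=1$, so let $j\ge2$.

Consider the algebra $\mathcal A$ in variables $s_{kl}=s_{lk}$ for $k<l\le j$, and set $s_{kk}=1$. Substituting $s_{kl}=s(x_k,x_l)$ turns its elements into functions on $G^j$. Since $\|s(x_k,x_l)\|_\otimes\le1$, the formula
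$$\mathsf N(\Psi)=\limsup_{K\to\infty}\ \sup_m\|f(s_{12})\Psi\|_\otimes$$
defines a seminorm on $\mathcal A$ with $\mathsf N\le\|\cdot\|_{\mathcal A}$. By (7), it vanishes on multiples of $1-s_{12}$.

For $\lambda\in\mathbb R^j$, let
$$\Gamma(\lambda)=\exp\Big\{-\frac12\sum_{k,l}\lambda_k\lambda_l\,r(s_{kl})\Big\}.$$
After substitution this equals $\mathbb E\prod_ke^{i\lambda_k\omega(x_k)}$. Its tensor norm is thus at most one, and so is $\mathsf N(\Gamma(\lambda))$. With $v=(1,-1,0,\dots,0)$, we show that
$$\mathsf N\{\Gamma(\lambda+tv)-\Gamma(\lambda)\}\le\frac{4|t|\sum_k|\lambda_k|}{\log L},\qquad t\in\mathbb R.\tag{11}$$

The argument follows the proof that the norm of a Hermitian operator equals its spectral radius (Browder, 1971). Put $\Lambda=\sum_{k\ge3}\lambda_k\{r(s_{1k})-r(s_{2k})\}$. Then
$$\Gamma(\lambda+tv)=\Gamma(\lambda)e^{-t\Lambda}\exp\big[-\{t^2+t(\lambda_1-\lambda_2)\}\{1-r(s_{12})\}\big].$$
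Since $r(1)=1$, the last factor differs from one by a multiple of $1-s_{12}$.

Let $\ell$ be a linear functional on $\mathcal A$ with $|\ell|\le\mathsf N$. The function $u(t)=\ell\{\Gamma(\lambda)e^{-t\Lambda}\}$ is entire of exponential type. For real $t$ it equals $\ell\{\Gamma(\lambda+tv)\}$, so $|u|\le1$ on $\mathbb R$. The spectral radius formula for $e^{\pm i\Lambda}$, together with (W) and (7), gives
$$\limsup_{|y|\to\infty}\frac{\log|u(iy)|}{|y|}\le\max_{\text{polydisc}}|\operatorname{Im}\Lambda|\le\frac{4\sum_k|\lambda_k|}{\log L}.$$
By (B), $|u(t)-u(0)|$ is at most the right side of (11). The Hahn–Banach theorem now proves (11).

Next we differentiate $T^\vartheta$ in $\vartheta$. The derivative of a Gaussian expectation in an off-diagonal covariance is the expected mixed partial derivative (Price, 1958). So $\partial_\vartheta T^\vartheta$ has one term for each pair of indices with opposite signs. After relabeling, such a term is
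$$\epsilon^2f(s_{12})\,\mathbb E\Big[\chi'(\epsilon\zeta_1)\chi'(\epsilon\zeta_2)\prod_{k=1}^j\varphi_k\big\{\sigma_k\sqrt{1-\epsilon^2}\,\omega(x_k)+\chi(\epsilon\zeta_k)\big\}\Big].\tag{12}$$
Here $\sigma_2=-\sigma_1$ and $\zeta_k=\zeta_{\sigma_k}(x_k)$. Also $\varphi_k=\phi_{i_k}'$ for $k\le2$, and $\varphi_k=\phi_{i_k}$ for $k\ge3$.

If $\omega(x_2)$ is replaced by $\omega(x_1)$, the expectation in (12) vanishes. Indeed, the arguments of $\varphi_1$ and $\varphi_2$ then sum to at most $b/2$, whereas both functions are supported in $(b/4,\infty)$.

Subtract this zero expression from (12), and write $\varphi_k(z)=\int\check\varphi_k(\lambda)e^{i\lambda z}d\lambda$. For each frequency vector, the expectation over the $\zeta$-fields has tensor norm at most one. Uniformly in $\vartheta$, the tensor norm of (12) is therefore at most
$$\int\prod_k|\check\varphi_k(\lambda_k)|\ \big\|f(s_{12})\{\Gamma(\lambda')-\Gamma(\lambda'+\lambda_2'v)\}\big\|_\otimes\,d\lambda,\qquad\lambda_k'=\sigma_k\sqrt{1-\epsilon^2}\,\lambda_k .$$
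The norm inside the integral is at most two, and the $\check\varphi_k$ are Schwartz functions. The reverse Fatou lemma and (11) prove (10).

**Step 4: Making the marginals equal.** Collect the differences $T^1-T^{-1}$, over all signs and symbols, into a real symmetric function $D_j$ on $(\Omega\times\{1,\dots,M\})^j$. Its tensor norm is at most $(2M)^j$ times the largest norm of those differences.

We construct a signed measure $\Delta$ on arrays of symbols with three properties:

- It has total mass zero.
- For $j\le J$, the mass of the event that $j$ distinct sites show prescribed nonzero symbols is the corresponding value of $D_j$.
- Its total variation is at most $C_{J,M}\max_j\|D_j\|_\otimes$.

Start from a nearly optimal representation of $D_j$. Split each factor into its four nonnegative parts, take the real part of the result, and symmetrize. Then use the polarization identity
$$\sum_\pi u_{\pi(1)}\otimes\dots\otimes u_{\pi(j)}=\sum_{E\subset\{1,\dots,j\}}(-1)^{j-|E|}\Big(\sum_{k\in E}u_k\Big)^{\otimes j},$$
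where $\pi$ runs over permutations. After rescaling, $D_j$ is a real combination of tensors $u^{\otimes j}$ with $0\le u\le1/M$. The absolute coefficients sum to at most $C_{J,M}\|D_j\|_\otimes$.

For such a $u$, let $\mathsf P_u$ be the product law under which site $w$ shows the symbol $i\ge1$ with probability $u(w,i)$. Solve the Vandermonde system
$$\sum_{k=0}^Jc_k(k/J)^l=\mathbb I(l=j),\qquad0\le l\le J .$$
The signed measure $\sum_kc_k\mathsf P_{ku/J}$ produces $u^{\otimes j}$ at order $j$, and zero at every other order from $0$ to $J$. Summing these measures gives $\Delta$.

By inclusion–exclusion for the symbol $0$, the measure $\nu^1-\nu^{-1}-\Delta$ has vanishing marginals on any $J$ sites. Write $\Delta=\Delta_+-\Delta_-$, where both parts have mass $\theta$. The probability measures
$$\tilde\nu^{1}=\frac{\nu^1+\Delta_-}{1+\theta},\qquad\tilde\nu^{-1}=\frac{\nu^{-1}+\Delta_+}{1+\theta}$$
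have identical marginals on any $J$ sites.

In terms of the values $y_i$, this modification costs at most $\sqrt\theta\max_iy_i$ in $W_2$. By (10), we may choose $L$ and then $K$ so that the cost is at most $\delta$ for every $m$. Finally, choose $m$ so that (8) holds.

**Step 5: Restoring the marginals and the time domain.** Under $\tilde\nu^{\pm1}$, the array of values is within $3\delta$ of $g_0(Z^{\pm1})$ in $W_2$. It is therefore within $4\delta$ of $g(Z^{\pm1})$.

At each site, the two arrays have the same law. Independently across sites, apply the optimal transition kernel from this law to the law of $g(\xi)$, where $\xi\sim\gamma$. This preserves the equality of the $J$-site marginals and costs at most $4\delta$.

We obtain arrays $X^\pm$ whose coordinates all have the law of $g(\xi)$. They lie within $8\delta$ of $g(Z^{\pm1})$ and within $7\delta$ of $g_0(Z^{\pm1})$.

Use the constants $g^{-1}(X_w^\pm)$, $w\in\Omega$, as the blocks in (3), with intervals of total length $1-\delta^2$. Let $P,P'$ be the two laws of $g(Y)$. They form a $J$-indistinguishable pair with transport $g$.

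Embedding $Z^{\pm1}$ in the same way gives Gaussian copula processes. Since $g$ is $2$-Lipschitz, the times outside the intervals contribute at most $16\delta^2$ to the squared distance. Hence
$$\eta(P)^2,\ \eta(P')^2\le64\delta^2+16\delta^2\le\eta^2 .$$
Restricting to the intervals and using (8),
$$W_2(P,P')\ge\sqrt{1-\delta^2}\,\{\epsilon\,\Phi(-b)/2-14\delta\}.$$
This is at least $c(\log(1/\eta))^{-1/2}$ for $\eta\le\eta_0$, where $c$ and $\eta_0$ depend only on $b$. ∎

### A.7 Additional Lemmas

**Lemma 1.** Let $\xi,\xi'$ be jointly normal, with standard marginals and correlation $r$. For $f\in L^2(\gamma)$,
$$\mathbb E|f(\xi)-f(\xi')|^2=2\sum_{k\ge1}\hat f_k^2(1-r^k).$$
If $f$ is absolutely continuous with $f'\in L^2(\gamma)$, this quantity lies between $(\int f'd\gamma)^2\,\mathbb E|\xi-\xi'|^2$ and $(\int f'^2d\gamma)\,\mathbb E|\xi-\xi'|^2$. Consequently, under Assumption 2,
$$W_2(Q_{g,\rho},Q_{g,\rho'})\le A\|\rho-\rho'\|_1^{1/2}.$$

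*Proof.* The identity is the Hermite expansion. The two bounds follow from $\hat f_1=\int f'd\gamma$, $\sum_kk\hat f_k^2=\int f'^2d\gamma$, and $0\le1-r^k\le k(1-r)$.

For the last claim, apply the operator square roots of $\rho$ and $\rho'$ to the same white noise. This gives a jointly Gaussian pair $(Z,Z')$, and $\mathbb E\|Z-Z'\|^2$ is the squared Hilbert–Schmidt distance between the roots. That distance is at most $\|\rho-\rho'\|_1$ (Powers and Størmer, 1970). Apply the upper bound at almost every time and integrate. ∎

**Lemma 2.**

(a) Square-integrable random elements $x,y$ of a Hilbert space satisfy
$$\|\mathbb E\,x\otimes x-\mathbb E\,y\otimes y\|_1\le\mathbb E\{\|x-y\|(\|x\|+\|y\|)\}.$$

(b) For correlation functions $\rho,\rho'$, a trace-class kernel $K$, and $q\in\mathcal A$, we have $\|q(\rho,\rho')K\|_1\le\|q\|_{\mathcal A}\|K\|_1$. In particular, $\|h(\rho)-h(\rho')\|_1\le h'(1)\|\rho-\rho'\|_1$ for any power series $h$ with nonnegative coefficients.

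(c) Every correlation function is a trace-norm limit of some sequence $R_n\in\mathcal R_n$.

*Proof.* For (a), write $x\otimes x-y\otimes y=(x-y)\otimes x+y\otimes(x-y)$.

For (b), let $Z$ be centered Gaussian with correlation function $\rho$. Then $\rho\cdot(u\otimes v)=\mathbb E(Zu)\otimes(Zv)$ has trace norm at most $\|u\|\|v\|$. The singular value decomposition gives $\|\rho K\|_1\le\|K\|_1$. Iterate this bound and sum over the monomials of $q$. For the second claim, take $q$ to be the divided difference of $h$.

For (c), replace $v_t$ by its normalized average over the bin of $t$, using any unit vector if that average is zero. These unit vectors converge to $v_t$ in mean square over $t$. Apply (a) to the associated Gaussian processes. ∎

**Lemma 3.** Under Assumptions 1 and 2:

(a) $\sup_\rho W_2^2(Q_{\hat g,\rho},Q_{g,\rho})\le\int W_2^2(\hat F_t,F_t)\,dt=o_p(1)$.

(b) $\|\hat C_\psi-C_\psi\|_1=o_p(1)$ for each fixed score $\psi$, and $\|\hat C_{\psi_n}-\rho_P\|_1=o_p(1)$ for the scores in Theorem 2.

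*Proof.* Let $\bar F_t$ be the $p_T$-weighted average of $F_s$ over the bin of $t$. With probability tending to one, every bin contains at least $cn/M_n$ first observation times, and every product of bins contains at least $cn/M_n^2$ pairs. We condition on the times and work on this event.

(a) The inequality follows by using the same Gaussian base for both laws. Mean-square continuity gives $\sup_tW_2(\bar F_t,F_t)\to0$. For a law on $\mathbb R$ with bounded third absolute moment, the empirical law of $N$ observations has expected squared $W_2$ error $O(N^{-1/3})$ (Fournier and Guillin, 2015, Theorem 1). Given the bin memberships, the observations in a bin are i.i.d. from $\bar F_t$, so this bound applies in each bin.

(b) Put $\bar Y(t)=\Phi^{-1}\{\bar F_t(X(t))\}$. Since the $F_t$ are continuous and vary weakly continuously with $t$, Pólya's theorem gives $\sup_t\|\bar F_t-F_t\|_\infty\to0$. Thus $\bar Y(T)\to Y(T)$ almost surely, for an independent $T\sim p_T$. Both variables are standard normal, so the convergence holds in $L^2$. It follows that $\mathbb E\|\bar Y-Y\|^2\to0$.

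The $p_T$-weighted bin averages of $\psi(\bar Y)$ therefore converge in mean square to $\psi(Y)$. Those of $\psi_n(\bar Y)$ converge to $Y$. By Lemma 2(a), their second-moment kernels $\bar C$ converge in trace norm to $C_\psi$ and $\rho_P$, respectively.

Given the bin memberships, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\sup_t\|\hat F_t-\bar F_t\|_\infty=O_p\big(\sqrt{M_n\log n/n}\big).$$
The scores under consideration are $O(\sqrt{\log\log n})$ in absolute value. Their compositions with $\Phi^{-1}$ have Lipschitz constant $O(\sqrt{\log n})$. Replace $\hat F_t$ by $\bar F_t$, and apply Hoeffding's inequality in each cell. This shows that all entries of $\hat C-\bar C$ are $O_p(n^{-1/4}\log n)$, uniformly over cells.

This step kernel has rank at most $M_n$. Its trace norm is therefore at most $\sqrt{M_n}$ times its largest absolute entry, which is $O_p(n^{-1/8}\log n)$. ∎
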